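# Optimal Rates for Smooth Convex Aligned Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Aligned Multi-Objective Optimization (AMOO), $m$ objectives share a minimizer, and a point is judged by its largest optimality gap. For convex $\beta$-smooth objectives, Kretzu, Ullrich and Efroni (2025) showed that $K$ gradient computations bring this gap down to $O(\beta D^2/K)$, where $D$ is the initial distance to a solution. We determine the best rate available to deterministic methods in high dimension, when each step sees all objective values and the gradient of one weighted sum of the objectives. For all $m\ge2$ and $K\geq 1$, it is

$$
\Theta\left(\beta D^2\min\left\{\frac1K,\ \frac1{K^2}+\frac{\log^2 m}{K^3}\right\}\right),
$$

with universal constants. The $1/K$ rate is therefore optimal only for the first $O(\log m)$ steps. After order $\log^2m$ steps, $m$ aligned objectives can be minimized at the optimal rate for a single objective. The upper bound extends to approximately aligned objectives, without knowledge of the misalignment.

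## 1 Introduction

Learning systems are often trained on many losses that describe the same desired behavior. The AMOO framework of Efroni et al. (2025) models this by assuming that one point minimizes every loss. Kretzu et al. (2025) studied the convex case and measured progress by the maximum gap, $\mathrm{MG}(x)=\max_i(f_i(x)-f_i^\star)$. Their MG-AMOO algorithm repeatedly steps along the gradient of the objective whose gap is largest. Its error after $K$ steps is $O(GD/\sqrt K)$ for $G$-Lipschitz objectives and $O(\beta D^2/K)$ for $\beta$-smooth ones. Neither bound depends on $m$, and a step costs one forward and one backward pass.

The Lipschitz rate is already optimal for one objective (Nemirovski and Yudin, 1983). The smooth rate leaves room for improvement, since a single smooth objective can be minimized at rate $1/K^2$. However, the immediate ways to accelerate bring back the dependence on $m$. Accelerating the equally weighted sum loses a factor $m$ in the gap, and accelerated minimax methods compute all $m$ gradients in every iteration. Can one backward pass per step give acceleration with no dependence on the number of objectives?

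We show that it can, after an initial period whose length we identify. Let

$$
L:=\lceil\log(2m)\rceil,\qquad \mathcal R(m,K):=\min\left\{\frac1K,\ \frac1{K^2}+\frac{L^2}{K^3}\right\}.
$$

The optimal worst-case gap is $\Theta(\beta D^2\,\mathcal R(m,K))$. The function $\mathcal R$ has order $1/K$ for $K\le L$, order $L^2/K^3$ for $L\le K\le L^2$, and order $1/K^2$ for $K\ge L^2$.

| Algorithm | $\mathrm{MG}(\bar x)/(\beta D^2)$ |
|---|---|
| MG-AMOO (Kretzu et al., 2025) | $O(1/K)$ |
| Equal weights with acceleration | $O(m/K^2)$ |
| Accelerated full-Jacobian methods (Nesterov, 2018; Deng et al., 2024) | $O(m^2/K^2)$ |
| N-AMOO, a smoothing baseline (Theorem 2) | $O(L/K^2)$ |
| **JT-AMOO (Theorem 3)** | $O(\mathcal R(m,K))$ |
| **Every deterministic method (Theorem 1)** | $\Omega(\mathcal R(m,K))$ |

*Table 1: Worst-case rates for smooth convex AMOO after $K$ weighted gradients. A full Jacobian counts as $m$ weighted gradients.*

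We first prove the lower bound, which holds for quadratic objectives (Section 4). We then analyze a smoothing method that is within a factor $O(L)$ of optimal, followed by our main algorithm, which removes that factor (Section 5). Finally, we extend both guarantees to approximate alignment (Section 6).

## 2 Preliminaries: AMOO with Weighted Gradients

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and $\beta$-smooth, with minimum values $f_i^\star$. Write $h_i=f_i-f_i^\star$ and $h=(h_1,\dots,h_m)$, so that $\mathrm{MG}(x)=\max_ih_i(x)$. The objectives are *aligned* if $\mathrm{MG}(x_\star)=0$ for some $x_\star$. As in MG-AMOO with gradient descent, an algorithm is given $\beta$, the values $f_i^\star$, and an initial point $x_1$.

Let $J(x)\in\mathbb R^{m\times n}$ be the Jacobian, with rows $J_i(x)=\nabla f_i(x)$.

**Definition 1 (Weighted-gradient oracle).** In one *call*, the algorithm chooses a point $x$ and observes $h(x)$. It then chooses $w\in\mathbb R^m$ and observes $J(x)^\top w=\sum_iw_i\nabla f_i(x)$.

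One step of MG-AMOO, or of the equal-weight method, is one call. Our lower bound allows weights of either sign, while our algorithms use only nonnegative weights.

**Lemma 1 (Standard; e.g., Nesterov, 2018, Theorem 2.1.5).** *If $f$ is convex and $\beta$-smooth on $\mathbb R^n$, then for all $x,y$,*

$$
\frac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\beta2\|x-y\|^2 .
$$

*In particular, each $J_i$ is $\beta$-Lipschitz and $\|J_i(x)\|^2\le2\beta h_i(x)$.*

**Additional notation.** Logarithms are natural unless a base is shown. Inequalities between vectors, and square roots of vectors, are entrywise. For a positive vector $c\in\mathbb R^m$ and a matrix $A$ with rows $A_i$, let $\|A\|_{[c]}^2=\sum_ic_i\|A_i\|^2$. For probability vectors $p,q$, let $\mathrm{KL}(q\|p)=\sum_iq_i\log(q_i/p_i)$. We use the standard inequality $\|\sqrt q-\sqrt p\|^2\le\mathrm{KL}(q\|p)$.

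## 3 Prior Work

Efroni et al. (2025) introduced AMOO and proved linear convergence under a strong convexity condition. Kretzu et al. (2025) removed that condition and proved the bound $2\beta D^2/K$ for MG-AMOO and for the full-Jacobian method PAMOO. (Their statements omit the square on $D$, which appears in their proofs.) They also gave a lower bound for the equal-weight method with Polyak steps.

When the full Jacobian is available, a maximum of smooth convex functions can be minimized at the accelerated rate by solving a quadratic program in each iteration (Nesterov, 2018, Section 2.3; see also Zhang and Lan, 2022). The accelerated Polyak minorant method of Deng et al. (2024) does this with known optimal values and applies directly to AMOO. These methods spend $m$ calls per iteration.

Smoothing the maximum (Nesterov, 2005) needs only one call per iteration, but introduces a factor $\log m$. Samakhoana and Grimmer (2025) show that this factor is unavoidable in the approximation error of convex, $\ell_\infty$-smooth overestimators of the maximum. Theorem 3 shows that it can nevertheless be avoided in the convergence rate of AMOO.

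The closest techniques come from matrix games, where the Jacobian is a fixed matrix. Karmarkar, O'Carroll and Sidford (2025, 2026) solve such games to accuracy $\delta$ with $\tilde O(\delta^{-2/3})$ matrix-vector products. Kornowski and Shamir (2024) prove a lower bound that matches up to logarithmic factors. For squared residuals, this exponent corresponds to our $K^{-3}$ term.

We borrow the following ideas.

- From Karmarkar et al., we take the principle that a query either makes progress or improves a stored model of the matrix in a weighted Frobenius norm. Least-change model updates go back to Broyden (1965); see also Jiang and Mokhtari (2024).
- From Carmon et al. (2020, 2021), we take the use of small balls on which softmax weights are stable.
- From level methods (Lan, 2015; Deng et al., 2024), we take acceleration by cuts at a known level.

Two points in our upper bound are new, to our knowledge. It tracks a Jacobian that changes with the iterate, and it uses a lagged weight update that loses no additional logarithmic factors. Our lower bound combines the classical resisting oracle and chain constructions (Nemirovski and Yudin, 1983; Nesterov, 2018) with a new cancellation step.

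## 4 The Cost of Many Objectives: A Lower Bound

A weighted gradient can mix all objectives at once, so an adversary cannot simply reveal them one at a time. Our adversary uses the heavily weighted two thirds of a group of objectives to cancel the contribution of the remaining third. A group of $3^{b-1}$ objectives then withstands $b$ rounds, and several groups can be chained.

**Theorem 1 (Lower Bound for Weighted-Gradient Methods).** *Let $m,K\ge1$, $n\ge4K$ and $\beta,D>0$. For every deterministic algorithm that makes at most $K$ calls, there are $m$ aligned, convex, $\beta$-smooth quadratics with $f_i^\star=0$ and $\|x_1-x_\star\|=D$ on which its output satisfies*

$$
\mathrm{MG}(\bar x)\ge\frac{\beta D^2}{640}\,\mathcal R(m,K).
$$

*Proof.* Translate so that $x_1=0$. Fix integers $b,T\ge1$ such that $M:=bT$ satisfies $K<M\le2K$, and suppose that at least $T3^{b-1}$ objectives are available. By adding dummy calls, assume that the algorithm queries $y_1,\dots,y_{M-1}$. Treat its output $y_M=\bar x$ as a final query with weight zero.

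**The instance.** The adversary chooses orthonormal vectors $u_1,\dots,u_M$ adaptively. Set $\gamma=D/\sqrt M$ and $x_\star=\gamma\sum_ku_k$. Take disjoint index sets $I_1,\dots,I_T$, each of size $3^{b-1}$. For $i\in I_t$, let

$$
f_i=\frac\beta8\varphi_i^2,\qquad
\varphi_i(x)=\begin{cases}\langle a_i,x\rangle-\gamma,&t=1,\\ \langle a_i-u_{(t-1)b},x\rangle,&t>1,\end{cases}
$$

where the vectors $a_i$ are chosen below. All other objectives are zero.

Round $k$ belongs to block $t=\lceil k/b\rceil$. At its start, the adversary holds a set $U_k\subseteq I_t$ of $3^{tb-k}$ *open* indices. In the first round of a block, $U_k=I_t$. Every other $a_i$ with $i\in I_1\cup\dots\cup I_t$ has already been expressed as a fixed linear combination of $u_1,\dots,u_{k-1}$ and the open vectors. We will verify that the completed construction satisfies

$$
a_i\in\operatorname{span}(u_k,\dots,u_{tb}),\qquad\langle a_i,x_\star\rangle=\gamma,\qquad\|a_i\|^2\le3\qquad(i\in U_k).\tag{1}
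$$

**Answering round $k$.** Given $y_k$, choose a unit vector $u_k$ orthogonal to $y_1,\dots,y_k,u_1,\dots,u_{k-1}$. This is possible because $n\ge2M$. All later $u_j$ will also be orthogonal to $y_k$.

By (1), the open vectors are then orthogonal to $y_k$, and $\varphi_i(y_k)=0$ for all indices in later blocks. Hence every $\varphi_i(y_k)$ is determined, and the adversary reports the corresponding values. Objectives in later blocks have zero gradient at $y_k$. Once the algorithm chooses its weights, the weighted gradient therefore equals a known vector plus $\sum_{i\in U_k}\omega_ia_i$, with known scalars $\omega_i$.

If $k=tb$, there is one open index $i_t$, and we set $a_{i_t}=u_k$.

Otherwise, let $U_{k+1}$ be the third of $U_k$ with the smallest $|\omega_i|$, and let $\Omega=\sum_{i\in U_k\setminus U_{k+1}}|\omega_i|$. Then $\sum_{j\in U_{k+1}}|\omega_j|\le\Omega/2$. For $i\in U_k\setminus U_{k+1}$, set

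$$
a_i=u_k-\frac{\operatorname{sign}(\omega_i)}{\Omega}\sum_{j\in U_{k+1}}\omega_j(a_j-u_k),\tag{2}
$$

or $a_i=u_k$ if $\Omega=0$. In every case,

$$
\sum_{i\in U_k}\omega_ia_i=\Big(\sum_{i\in U_k}\omega_i\Big)u_k .
$$

The weighted gradient is thus determined regardless of the vectors that remain open, and the adversary reports it.

**Verifying (1).** Use backward induction within a block. The claim is clear for $k=tb$. For smaller $k$, it is inherited by the indices in $U_{k+1}$. For the other indices, (2) has the form

$$
a_i=\Big(1+\sum_j\kappa_j\Big)u_k-\sum_j\kappa_ja_j,\qquad \sum_j|\kappa_j|\le\frac12,\qquad a_j\perp u_k .
$$

This gives the first two properties, and also $\|a_i\|^2\le\frac94+\frac34=3$.

All answers are therefore consistent with the final instance. Every $\varphi_i$ vanishes at $x_\star$. Since $\|\nabla\varphi_i\|^2\le4$, every $f_i$ is $\beta$-smooth. Finally, $a_{i_t}=u_{tb}$ and $u_M\perp\bar x$, so telescoping gives

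$$
\sum_{t=1}^T\varphi_{i_t}(\bar x)=-\gamma,\qquad\text{and hence}\qquad \mathrm{MG}(\bar x)\ge\frac{\beta\gamma^2}{8T^2}=\frac{\beta D^2b^2}{8M^3}.\tag{3}
$$

**Choosing $b$ and $T$.** Let $b_0$ be the largest integer with $b_03^{b_0-1}\le m$. Then $m<(b_0+1)3^{b_0}\le6^{b_0}$, so $L\le3b_0$.

*Case 1: $K<b_0$.* Take $b=K+1$ and $T=1$. Then (3) gives $\mathrm{MG}(\bar x)\ge\beta D^2/(16K)$.

*Case 2: $b_0\le K<b_0^2$.* Take $b=b_0$ and $T=\lceil(K+1)/b_0\rceil\le b_0$, so that $K<M\le2K$. Then (3) gives $\mathrm{MG}(\bar x)\ge\beta D^2b_0^2/(64K^3)$, while $\mathcal R(m,K)\le10b_0^2/K^3$.

*Case 3: $K\ge b_0^2$.* Here $\mathcal R(m,K)\le10/K^2$. Use the construction with $b=1$ and $T=K+1$ auxiliary objectives, and give the algorithm $m$ copies of their sum $f$. One call to these copies is simulated by one call to the auxiliary objectives, so the construction applies. The function $f$ is $\beta$-smooth because

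$$
\langle u_1,d\rangle^2+\sum_{t\ge2}\langle u_t-u_{t-1},d\rangle^2\le4\|d\|^2\qquad\text{for all }d.
$$

The identity in (3) and Cauchy–Schwarz give $f(\bar x)\ge\beta\gamma^2/(8T)\ge\beta D^2/(32K^2)$. ∎

## 5 Accelerated Optimizers for Smooth Convex AMOO

Section 5.1 shows how far smoothing alone goes. Section 5.2 presents the method that matches Theorem 1. Section 5.3 compares their costs outside the oracle.

### 5.1 Smoothing Approach: Norm AMOO (N-AMOO)

Let $\theta=\log_2(2m)$ and $\Phi(x)=\|h(x)\|_\theta$. Then $\mathrm{MG}\le\Phi\le2\,\mathrm{MG}$. One call, with weights $w_i=(h_i(x)/\Phi(x))^{\theta-1}$, returns $\nabla\Phi(x)$. If $\Phi(x)=0$, the gradient is zero.

An objective with a small gap has a small gradient, by Lemma 1. This makes $\Phi$ globally $4\theta\beta$-smooth. N-AMOO runs Nesterov's accelerated gradient method on $\Phi$ with this constant.

**Theorem 2 (Convergence of N-AMOO).** *For aligned, convex, $\beta$-smooth objectives, the output of N-AMOO after $K$ calls satisfies*

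$$
\mathrm{MG}(\bar x)\le\frac{8\log_2(2m)\,\beta\|x_1-x_\star\|^2}{(K+1)^2}.
$$

The proof is in Appendix A.

### 5.2 Model-Based Approach: Jacobian-Tracking AMOO (JT-AMOO)

The logarithm in Theorem 2 comes from the curvature of the smoothed maximum. A method that knew the Jacobian could account for this curvature without further calls. JT-AMOO keeps an estimate $A$ of the Jacobian and corrects it whenever a trial step exposes an error.

The method works in stages. A stage starts from a point with gap $\Gamma>0$, receives an integer $N\ge8L$, and tries to reach gap $\frac34\Gamma$. Its parameters are

$$
\mu=\frac{\Gamma}{16L},\quad G=2\sqrt{\beta\Gamma},\quad r=2^{-11}\sqrt{\frac{\Gamma}{\beta(N+L^2)}},\quad\sigma^2=G^2\Big(\frac LN+\frac1L\Big),\quad\alpha=\frac1N,\quad\rho=Nr.\tag{4}
$$

The stage maintains an iterate $x$, an auxiliary point $z$, the model $A$, and a positive vector $c\in\mathbb R^m$ of *anchors*. From $x$ and $c$, define

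$$
v_i(x)=e^{h_i(x)/(2\mu)},\qquad w_i=\frac{v_i(x)^2}{c_i},\qquad p=\frac{w}{\|w\|_1},\qquad S(u)=\mu\log\sum_ip_ie^{(u_i-h_i(x))/\mu}.\tag{5}
$$

For every $u\in\mathbb R^m$, the gradient $\nabla S(u)$ is a probability vector.

For a finite set $\Pi$ of probability vectors, let $\mathrm{Fit}(A,\Pi)$ be the projection of $A$, in the norm $\|\cdot\|_{[c]}$, onto the closed convex set

$$
\big\{X\in\mathbb R^{m\times n}:\ \|X_i\|\le G\text{ for all }i,\quad X^\top\pi=J(x)^\top\pi\text{ for all }\pi\in\Pi\big\}.
$$

Specifying this set takes one call at $x$ for each new vector $\pi$.

---

**Algorithm 1: Stage$(x,N)$**

**Initialize:** observe $\Gamma=\mathrm{MG}(x)$, and halt the whole method if $\Gamma=0$. Set the parameters (4), $z=x_1$, $A=0$ and $c=v(x)$.

**Repeat:**

1. Form $w,p,S$ by (5). Set $A\leftarrow\mathrm{Fit}(A,\{p\})$.
2. Set $y=(1-\alpha)x+\alpha z$ and observe $h(y)$.
   - If $\mathrm{MG}(y)>2\Gamma$, let $q$ be the one-hot vector of a largest entry of $h(y)$.
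   - Otherwise, choose $s\in\arg\min_{\|s\|\le r}S(h(y)+As)$ and let $q=\nabla S(h(y)+As)$.

   Observe $g=J(y)^\top q$, and define $\ell(\cdot)=\langle q,h(y)\rangle+\langle g,\cdot-y\rangle$.
3. *(Cut.)* If $\ell(z)>\Gamma/2+\rho\|g\|$, set $z\leftarrow z-\rho g/\|g\|$, leaving $z$ fixed if $g=0$. In that case, **return failure** if this is cut number $N+1$, and otherwise start the next iteration.
4. Set $x^+=y+s$ and observe $h(x^+)$. Set $q^+=\nabla S(h(x^+))$, $A^{\mathrm{old}}=A$ and $A\leftarrow\mathrm{Fit}(A,\{p,q,q^+\})$.
5. *(Learning.)* If $\|A-A^{\mathrm{old}}\|_{[p]}>\sigma$, start the next iteration.
6. *(Descent.)* Set $x\leftarrow x^+$. Move each $c_i$ to the nearest point of $[v_i(x)/2,\,v_i(x)]$. If $\mathrm{MG}(x)\le\frac34\Gamma$, **return** $x$.

---

**Algorithm 2: JT-AMOO**

1. Run MG-AMOO for $L$ calls: $x_{k+1}=x_k-\frac1{2\beta}\nabla f_{I(k)}(x_k)$, where $I(k)\in\arg\max_ih_i(x_k)$. After call $k$, let $\bar x$ be the average of $x_1,\dots,x_k$.
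2. Repeat the following *phase*. Run Stage$(\bar x,N)$ for $N=8L,16L,32L,\dots$ until it returns a point, and replace $\bar x$ by that point.

When stopped after $K$ calls, output the current $\bar x$.

---

**Theorem 3 (Convergence of JT-AMOO).** *There is a universal constant $C$ such that, for all aligned, convex, $\beta$-smooth objectives and every $K\ge1$, the output of JT-AMOO after $K$ calls satisfies*

$$
\mathrm{MG}(\bar x)\le C\beta\|x_1-x_\star\|^2\min\left\{\frac1K,\ \frac1{K^2}+\frac{L^2}{K^3}\right\}.
$$

*The algorithm needs neither $K$ nor $\|x_1-x_\star\|$ as input.*

The proof is in Appendices B and C. It charges each type of iteration to its own potential:

- A cut decreases $\|z-x_\star\|^2$.
- A descent decreases $\Psi=\sum_i\big(c_i+v_i(x)^2/c_i\big)$.
- A learning iteration decreases the model error $\|A-J(x)\|_{[c]}^2/\Psi$.

The difficulty is that a descent changes both the Jacobian and the norm in which the model error is measured. Lemma 1 controls the first change, and the anchors control the second. An anchor rises only when it lags behind $v_i(x)$ by a factor of two, and raising it then lowers $\Psi$ by at least three times the increase. The total growth of the weights is therefore paid for by the decrease of $\Psi$.

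### 5.3 Computational Complexity

N-AMOO uses one call and $O(m+n)$ further operations per iteration, as does MG-AMOO with gradient descent.

JT-AMOO uses at most five calls per iteration, but stores an $m\times n$ matrix. Each iteration also solves at most three explicit convex problems: two projections and one minimization over a ball. These need no further access to the objectives, and our analysis assumes that they are solved exactly. Theorem 3 is thus a statement about oracle complexity. Its constant is very large, and we have not tried to reduce it.

## 6 Beyond Exact Alignment: $\epsilon$-Approximate AMOO

Following Kretzu et al. (2025), suppose only that some point $x_\epsilon$ has $\mathrm{MG}(x_\epsilon)\le\epsilon$. Their guarantee in the smooth case becomes $2\epsilon+2\beta D^2/K$. Both of our methods keep the additive term $2\epsilon$, with no change to the algorithms.

**Theorem 4 (Convergence in $\epsilon$-Approximate AMOO).** *Let the objectives be convex and $\beta$-smooth. Let $\epsilon\ge0$, let $\mathrm{MG}(x_\epsilon)\le\epsilon$, and set $D=\|x_1-x_\epsilon\|$. After $K\geq1$ calls:*

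1. *N-AMOO satisfies $\mathrm{MG}(\bar x)\le2\epsilon+8\log_2(2m)\,\beta D^2/(K+1)^2$.*
2. *JT-AMOO satisfies $\mathrm{MG}(\bar x)\le2\epsilon+C\beta D^2\,\mathcal R(m,K)$, for a universal constant $C$.*

Theorems 2 and 3 are the case $\epsilon=0$, so the appendices prove Theorem 4 directly.

## 7 Conclusions, Limitations & Future Work

Theorems 1 and 3 determine the deterministic complexity of smooth convex AMOO with weighted gradients, including its dependence on $m$. For a target gap $\delta$ with $\kappa=\beta D^2/\delta$ above a universal constant, the number of calls needed in high dimension is

$$
\Theta\big(\min\{\kappa,\ \sqrt\kappa+\kappa^{1/3}L^{2/3}\}\big).
$$

The lower bound covers deterministic algorithms in dimension $n\ge4K$. We do not know whether randomization helps when $K<L^2$; Wu and Fang (2026) study the corresponding question for matrix games. It is also open whether the optimal rate can be attained with $O(m+n)$ memory. This work is theoretical, and we have not evaluated either method experimentally.

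## References

- C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*, 1965.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.
- Q. Deng, G. Lan and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.
- Y. Efroni, B. Kretzu, D. R. Jiang, J. Bhandari, Z. Zhu and K. Ullrich. Aligned multi objective optimization. *ICML*, 2025.
- R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
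- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).
- B. Kretzu, K. Ullrich and Y. Efroni. Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811, 2025.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.
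- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.

## Appendix A. Proof of Theorem 2 and Theorem 4(1)

**Lemma 2.** *The function $\Phi=\|h\|_\theta$ is convex and $4\theta\beta$-smooth.*

*Proof.* Convexity holds because each $h_i$ is nonnegative and convex. Fix $x$, $d\ne0$ and $\delta>0$, and let

$$
Q_i(t)=\delta+h_i(x)+t\langle J_i(x),d\rangle+\tfrac\beta2t^2\|d\|^2,\qquad W(t)=\|Q(t)\|_\theta .
$$

By Lemma 1,

$$
2\beta\|d\|^2Q_i-(Q_i')^2=2\beta\|d\|^2(\delta+h_i(x))-\langle J_i(x),d\rangle^2>0 .
$$

In particular, $Q_i>0$. Differentiate $W$ twice and drop the nonpositive term $-(\theta-1)(W')^2/W$. Together with Hölder's inequality, this gives

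$$
W''\le\sum_i\Big(\frac{Q_i}W\Big)^{\theta-1}\Big(Q_i''+(\theta-1)\frac{(Q_i')^2}{Q_i}\Big)\le(2\theta-1)m^{1/\theta}\beta\|d\|^2\le4\theta\beta\|d\|^2 .
$$

Since $0\le h(x+d)\le Q(1)$, we have $\Phi(x+d)\le W(0)+W'(0)+2\theta\beta\|d\|^2$. Letting $\delta\to0$ yields

$$
\Phi(x+d)\le\Phi(x)+\langle J(x)^\top w,d\rangle+2\theta\beta\|d\|^2,
$$

with $w$ as in Section 5.1. If $\Phi(x)=0$, then $J(x)=0$ and the linear term is zero. A convex function with such an upper bound at every point is differentiable, with gradient given by the linear term. ∎

We use the standard guarantee for the accelerated gradient method (e.g., Tseng, 2008). On a convex $\Lambda$-smooth function $\Phi$, after $K$ gradients, its output satisfies $\Phi(\bar x)\le\Phi(u)+2\Lambda\|x_1-u\|^2/(K+1)^2$ for every $u$.

Take $\Lambda=4\theta\beta$ and $u=x_\epsilon$. The claim follows from $\mathrm{MG}(\bar x)\le\Phi(\bar x)$ and $\Phi(x_\epsilon)\le2\epsilon$. ∎

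## Appendix B. Auxiliary Lemmas for One Stage

Fix a run of Algorithm 1. Define $\Psi=\|c\|_1+\|w\|_1$, and let $\Psi_0$ be its initial value. We show by induction that, at the start of every iteration,

$$
v(x)/2\le c\le v(x),\qquad\mathrm{MG}(x)>\tfrac34\Gamma,\qquad\max_i\|A_i\|\le G,\qquad\Psi\le\Psi_0.\tag{6}
$$

These conditions hold initially, and the algorithm preserves the first three by construction. Lemmas 3–5 assume (6) for the current iteration. Lemma 5 shows that $\Psi$ does not increase, which completes the induction.

We first record some consequences of (6). We have $c\le v(x)\le w\le2v(x)$ and $w\le4c$. Therefore

$$
\|c\|_1\le\Psi/2\le\|w\|_1,\qquad c_i/\Psi\le p_i\le8c_i/\Psi.\tag{7}
$$

Since $c_i+w_i\ge2v_i(x)$, we also have $2e^{\mathrm{MG}(x)/(2\mu)}\le\Psi\le\Psi_0\le2me^{\Gamma/(2\mu)}$. It follows that

$$
\mathrm{MG}(x)\le\Gamma+2\mu\log m\le\tfrac98\Gamma,\qquad\log(\Psi_0/\Psi)\le\log m+\frac{\Gamma}{8\mu}\le3L.\tag{8}
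$$

By Lemma 1, the rows of $J(x)$ have norm at most $G$. Thus $J(x)$ belongs to every set onto which Fit projects, and Fit is well defined.

Finally, convexity and the definition of $y$ give

$$
\ell(u)\le\langle q,h(u)\rangle\le\mathrm{MG}(u)\ \text{ for all }u,\qquad\ell(y)=(1-\alpha)\ell(x)+\alpha\ell(z).\tag{9}
$$

### B.1 Cuts

**Lemma 3.**

*(a) If $\mathrm{MG}(y)>2\Gamma$, the iteration is a cut. Hence, whenever line 4 is reached, $s$ is defined and the rows of $J(y)$ have norm at most $G$.*

*(b) If $\mathrm{MG}(x_\epsilon)\le\Gamma/2$, every cut decreases $\|z-x_\epsilon\|^2$ by at least $\rho^2$.*

*Proof.* (a) Let $\tau=\mathrm{MG}(y)=\ell(y)>2\Gamma$. By (8) and (9),

$$
\alpha(\ell(z)-\Gamma/2)\ge\tau-\tfrac98\Gamma\ge\tfrac7{16}\tau .
$$

On the other hand, $\alpha\rho\|g\|=r\|g\|\le r\sqrt{2\beta\tau}\le2^{-11}\tau$. So the test in line 3 passes. If instead $\mathrm{MG}(y)\le2\Gamma$, Lemma 1 gives $\|J_i(y)\|^2\le4\beta\Gamma=G^2$.

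(b) By (9), a cut satisfies $\langle g,z-x_\epsilon\rangle=\ell(z)-\ell(x_\epsilon)>\rho\|g\|$. In particular, $g\ne0$. Expanding the square gives

$$
\big\|z-\rho g/\|g\|-x_\epsilon\big\|^2\le\|z-x_\epsilon\|^2-\rho^2.\qquad∎
$$

### B.2 Descent

In an iteration that reaches line 6, define

$$
\chi=\mathrm{KL}(q\|p)+\mathrm{KL}(q^+\|q),\qquad B=\langle q,h(x)\rangle-\ell(x),\qquad\lambda=\frac LN+\frac B{2\mu}+\frac\chi2 .
$$

Here and below, $x$ denotes the iterate before the update. Let $d_i=\|J_i(y)-J_i(x)\|$ and $\bar d=\sum_iq_id_i$. Then $d_i\le 2G$. By Lemma 1 and Jensen's inequality,

$$
\bar d\le\sqrt{2\beta B}.\tag{10}
$$

**Lemma 4.** *In a descent iteration, $S(h(x^+))\le-\mu\lambda$.*

*Proof.* Write $A$ for the model used in line 2 and $A'$ for the model produced in line 4. Set

$$
E=J(x)-A,\qquad\hat u=h(y)+As,\qquad\xi=h(x^+)-\hat u .
$$

The definitions of $q$ and $q^+$ give

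$$
\mu\log\frac{q_i}{p_i}=\hat u_i-h_i(x)-S(\hat u),\qquad\mu\log\frac{q_i^+}{q_i}=\xi_i-S(h(x^+))+S(\hat u).
$$

Average the first identity with weights $q$, average the second with weights $q^+$, and add:

$$
S(h(x^+))=\langle q,\hat u-h(x)\rangle+\langle q^+,\xi\rangle-\mu\chi.\tag{11}
$$

We bound the right side in four steps.

*Step 1: the weights $q$ see a large gap.* We have $v_i(x)\ge w_i/2=p_i\|w\|_1/2$ and $\|w\|_1\ge e^{\mathrm{MG}(x)/(2\mu)}$. Hence $h_i(x)\ge\mathrm{MG}(x)+2\mu\log(p_i/2)$. Also, $\sum_iq_i\log p_i\ge-\mathrm{KL}(q\|p)-\log m$. Therefore

$$
\langle q,h(x)\rangle\ge\tfrac34\Gamma-2\mu\log(2m)-2\mu\chi\ge\tfrac58\Gamma-2\mu\chi.\tag{12}
$$

*Step 2: the predicted decrease.* First-order optimality of $s$ on the ball gives $\langle A^\top q,s\rangle=-r\|A^\top q\|$. The iteration is not a cut, so (9) gives

$$
\ell(y)\le(1-\alpha)\big(\langle q,h(x)\rangle-B\big)+\alpha\Gamma/2+r\|g\| .
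$$

Moreover, $\|g\|-\|A^\top q\|\le\bar d+\|E^\top q\|$. Since $\langle q,\hat u\rangle=\ell(y)-r\|A^\top q\|$, combining these facts with (12) yields

$$
\langle q,\hat u-h(x)\rangle\le-\frac{\alpha\Gamma}8+2\alpha\mu\chi-(1-\alpha)B+r\bar d+r\|E^\top q\|.\tag{13}
$$

*Step 3: the prediction error.* By Lemma 1,

$$
0\le\xi_i-\langle J_i(y)-A_i,s\rangle\le\beta r^2/2 .
$$

The parameters (4) satisfy $Gr\le\mu/64$ and $\beta r^2\le\mu/64$. Hence $|\xi_i|\le2Gr+\beta r^2/2\le\mu/4$. Since $q_i^+$ is proportional to $q_ie^{\xi_i/\mu}$, it follows that $q^+\le e^{1/2}q\le2q$. Thus

$$
\langle q^+,\xi\rangle\le r\|E^\top q^+\|+2r\bar d+\beta r^2/2.\tag{14}
$$

*Step 4: the model error.* Let $V=A'-A$. Its rows have norm at most $2G$, and $\|V\|_{[p]}\le\sigma$ because line 6 was reached. The constraints in lines 1 and 4 give $V^\top p=0$, and $V^\top\pi=E^\top\pi$ for $\pi\in\{q,q^+\}$.

For either choice of $\pi$, put $t=\sqrt\pi-\sqrt p$, so that $\pi_i-p_i=2\sqrt{p_i}\,t_i+t_i^2$. Cauchy–Schwarz, Young's inequality and $Gr\le\mu/64$ give

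$$
r\|E^\top\pi\|=r\|V^\top(\pi-p)\|\le2r\sigma\|t\|+2Gr\|t\|^2\le\frac{24r^2\sigma^2}\mu+\frac\mu{12}\|t\|^2 .
$$

For $\pi=q$, we have $\|t\|^2\le\chi$. For $\pi=q^+$, the triangle inequality gives $\|t\|^2\le2\chi$. Hence

$$
r\|E^\top q\|+r\|E^\top q^+\|\le\frac{48r^2\sigma^2}\mu+\frac{\mu\chi}4.\tag{15}
$$

*Conclusion.* By (10), $3r\bar d\le B/4+18\beta r^2$. Substitute (13)–(15) into (11) and use $\alpha\le1/8$:

$$
S(h(x^+))\le-\frac\Gamma{8N}-\frac B2-\frac{\mu\chi}2+19\beta r^2+\frac{48r^2\sigma^2}\mu .
$$

Since $\sigma^2/\mu=64\beta(N+L^2)/N$, the last two terms sum to at most $3091\cdot2^{-22}\,\Gamma/N\le\Gamma/(16N)$. The claim follows because $\Gamma/(16N)=\mu L/N$. ∎

**Lemma 5.** *Let $c'$ and $\Psi'$ be the values after line 6, and let $\eta=1-\Psi'/\Psi$. Then*

$$
\eta\ge\frac14\min\{1,\lambda\}+\frac3\Psi\sum_i(c_i'-c_i)_+ .
$$

*Proof.* First replace $x$ by $x^+$ while keeping $c$ fixed. By Lemma 4,

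$$
\sum_i\frac{v_i(x^+)^2}{c_i}=\|w\|_1e^{S(h(x^+))/\mu}\le\|w\|_1e^{-\lambda}\le\|w\|_1\Big(1-\frac12\min\{1,\lambda\}\Big).
$$

By (7), this lowers the potential by at least $\frac\Psi4\min\{1,\lambda\}$.

Next move the anchors, and write $v=v_i(x^+)$. If $c_i$ decreases, it moves to the minimizer $v$ of $t\mapsto t+v^2/t$, so the potential does not increase. If $c_i$ increases, then $c_i<c_i'=v/2$, and the potential falls by

$$
(c_i'-c_i)\Big(\frac{v^2}{c_ic_i'}-1\Big)\ge3(c_i'-c_i).\qquad∎
$$

This establishes (6) for all iterations.

Call a descent *intermediate* if the stage does not return in that iteration. Every descent has $\eta\ge L/(4N)$ and $\eta\le\log(\Psi/\Psi')$. By (8),

$$
\sum_{\text{intermediate descents}}\eta\le3L,\qquad\#\{\text{intermediate descents}\}\le12N.\tag{16}
$$

### B.3 Learning

**Lemma 6.** *A stage has at most $3256N$ learning iterations.*

*Proof.* Let $P=\|A-J(x)\|_{[c]}^2/\Psi$. By (7) and the bounds on the rows, $0\le P\le2G^2$.

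Fit projects onto a convex set containing $J(x)$. Replacing $A$ by its projection $A'$ therefore decreases $P$ by at least

$$
\|A'-A\|_{[c]}^2/\Psi\ge\|A'-A\|_{[p]}^2/8 .
$$

So Fit never increases $P$, and a learning iteration decreases it by at least $\sigma^2/8$. Only line 6 can increase $P$.

Consider line 6 in an intermediate descent, and let $P$ and $P'$ be the values just before and after it. We claim that

$$
P'-P\le G^2\big(135\eta+3/L\big).\tag{17}
$$

If $\lambda>1$, then $\eta\ge1/4$, and (17) follows from $P'\le2G^2$.

Suppose that $\lambda\le1$. Since $\Psi'=(1-\eta)\Psi$,

$$
P'=\eta P'+\frac{\|A-J(x^+)\|_{[c']}^2}\Psi\le2G^2\eta+\frac{4G^2}{3}\eta+\frac{\|A-J(x^+)\|_{[c]}^2}\Psi .
$$

The inequality uses Lemma 5 and $\|A_i-J_i(x^+)\|\le2G$, which holds because (6) is valid at the next iteration. For each row,

$$
\|A_i-J_i(x^+)\|^2-\|A_i-J_i(x)\|^2\le4G\|J_i(x^+)-J_i(x)\|\le4G(d_i+\beta r).
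$$

Since $p_i\le2q_i+2(\sqrt{p_i}-\sqrt{q_i})^2$ and $d_i\le 2G$, we have $\sum_ip_id_i\le2\bar d+4G\chi$. Using $c_i/\Psi\le p_i$, we obtain

$$
P'-P\le4G^2\eta+4G\big(2\bar d+4G\chi+\beta r\big).
$$

Lemma 5 gives $\lambda\le4\eta$. Consequently $\chi\le8\eta$, $B\le8\mu\eta$ and $1/N\le4\eta/L$. By (10) and (4),

$$
\bar d\le\frac G2\sqrt{\frac\eta L},\qquad\beta r\le\frac{2^{-12}G}{\sqrt N}\le\frac G4\sqrt{\frac\eta L}.
$$

Thus $P'-P\le G^2\big(132\eta+5\sqrt{\eta/L}\big)$. The inequality $2\sqrt{\eta/L}\le\eta+1/L$ now gives (17).

By (16) and (17), the initial value of $P$ plus all its increases is at most

$$
G^2\big(2+405L+36N/L\big)\le407G^2\big(L+N/L\big)=407N\sigma^2 .
$$

Dividing by $\sigma^2/8$ proves the lemma. ∎

### B.4 The Guarantee of a Stage

For $D=\|x_1-x_\epsilon\|$ and real $N>0$, define

$$
R(N)=2^{22}\beta D^2\,\frac{N+L^2}{N^3}.
$$

**Lemma 7.** *Stage$(x,N)$ terminates after at most $2^{14}N$ calls. If $\Gamma\ge2\epsilon$ and $\Gamma\ge R(N)$, it returns a point with gap at most $\frac34\Gamma$.*

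*Proof.* There are at most $N+1$ cuts, $12N+1$ descents and $3256N$ learning iterations. This gives at most $3270N$ iterations. Each uses at most five calls: one in line 1, one in line 2, and three in line 4. Initialization uses one more call, so the total is at most $2^{14}N$.

Suppose that $\Gamma\ge2\epsilon$ and the stage fails. Lemma 3(b) gives $(N+1)\rho^2\le D^2$, and hence $N^3r^2<D^2$. By (4), this says that $\Gamma<R(N)$. ∎

## Appendix C. Proof of Theorem 3 and Theorem 4(2)

**The initial steps.** We repeat the short argument of Kretzu et al. (2025). By convexity and Lemma 1, each MG-AMOO step satisfies

$$
\|x_{k+1}-x_\epsilon\|^2\le\|x_k-x_\epsilon\|^2-\frac1\beta\big(\mathrm{MG}(x_k)-\epsilon\big)+\frac1{2\beta}\mathrm{MG}(x_k).
$$

Sum over $k$ and apply Jensen's inequality. Later phases never increase $\mathrm{MG}(\bar x)$, so after any $K$ calls,

$$
\mathrm{MG}(\bar x)\le2\epsilon+\frac{2\beta D^2}{\min\{K,L\}}.\tag{18}
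$$

Let $C_0=2^{21}$. If $K<2C_0L$, then $1/\min\{K,L\}\le2C_0/K$ and $\mathcal R(m,K)\ge(2C_0)^{-2}/K$. In this case (18) proves the theorem. It also proves the theorem if $D=0$. From now on, assume that $K\ge2C_0L$ and $D>0$.

**The phases.** If the method has halted with gap zero, there is nothing to prove. Otherwise, number the phases from zero, and let $\Gamma_j$ be the gap at the start of phase $j$. Then $\Gamma_{j+1}\le\frac34\Gamma_j$.

Suppose that call $K$ occurs in phase $j_*$. The output has gap at most $\Gamma_{j_*}$, so we may assume that $\Gamma_{j_*}>2\epsilon$.

The function $R$ decreases continuously from $\infty$ to $0$. For $j\le j_*$, define $N_j$ by $R(N_j)=\Gamma_j$. By Lemma 7, every stage in phase $j$ with $N\ge N_j$ succeeds. Because $N$ doubles from $8L$, phase $j$ uses at most $2^{16}\max\{8L,N_j\}$ calls.

Two observations bound the sum of these costs.

First, for $3\le j\le j_*$, inequality (18) gives

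$$
2\epsilon<\Gamma_j\le\Gamma_0/2\le\epsilon+\beta D^2/L .
$$

Hence $\Gamma_j\le2\beta D^2/L\le R(8L)$, and so $N_j\ge8L$.

Second, $N^3R(N)$ is increasing and $N_{j+1}\ge N_j$. Thus $N_{j+1}^3\Gamma_{j+1}\ge N_j^3\Gamma_j$, which gives $N_{j+1}\ge(4/3)^{1/3}N_j$. It follows that $\sum_{j\le j_*}N_j\le11N_{j_*}$.

Adding up all calls,

$$
K\le L+2^{16}\big(24L+11N_{j_*}\big)\le C_0\big(L+N_{j_*}\big).
$$

Since $K\ge2C_0L$, we get $N_{j_*}\ge K/(2C_0)$. Therefore

$$
\mathrm{MG}(\bar x)\le\Gamma_{j_*}\le R\Big(\frac K{2C_0}\Big)\le2^{22}(2C_0)^3\beta D^2\Big(\frac1{K^2}+\frac{L^2}{K^3}\Big).
$$

Because $K\ge L$, the final parenthesis is at most $2/K$, and hence at most $2\mathcal R(m,K)$. This completes the proof. ∎
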